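# A SHORT PROOF OF THE LOCAL CONVERGENCE OF PROXIMAL METHODS FOR COHYPOMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Combettes and Pennanen on the inexact, relaxed proximal point algorithm for countably many locally maximal cohypomonotone operators in a Hilbert space. Under their conditions on the parameters, the errors, and the initial point, an orbit whose proximal points are selected in a suitable ball is unique and converges weakly to a common zero. The only result of operator theory used is Minty's theorem. The selection is shown to be possible when the step sizes exceed a sharp threshold, which is at most twice the modulus of cohypomonotonicity. Examples show that it can be impossible otherwise.

**Key words.** cohypomonotone operator, common zero problem, Minty's theorem, proximal point method, viability, weak convergence

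**AMS subject classifications.** 47H04, 47H05, 47J25, 65K10

## 1. Introduction

Our setting is a real Hilbert space $\mathcal H$, whose scalar product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The proximal point algorithm seeks a zero of an operator $A\colon\mathcal H\rightrightarrows\mathcal H$ by iterating

$$(\forall n\in\mathbb N)\quad x_{n+1}\in(\mathrm{Id}+\gamma_nA)^{-1}x_n. \tag{1.1}$$

If $A$ is maximal monotone and has a zero, and if $\inf_n\gamma_n>0$, the iterates converge weakly to a zero [15, 19]. The method tolerates summable errors [19] and relaxations [9], and it extends to countable families of operators [7]. Local convergence for an operator that is merely cohypomonotone was obtained in [18] and, with relative errors, in [13]. Combettes and Pennanen [8] brought the two lines of work together in the following scheme.

**Algorithm 1.1.** *The data are a countable family $(A_i)_{i\in I}$ of set-valued operators on $\mathcal H$, a map $\mathrm i\colon\mathbb N\to I$, sequences $(\gamma_n)_{n\in\mathbb N}$ and $(\lambda_n)_{n\in\mathbb N}$ in $]0,+\infty[$, errors $(u_n)_{n\in\mathbb N}$ and $(v_n)_{n\in\mathbb N}$ in $\mathcal H$, and $x_0\in\mathcal H$. At iteration $n$, select $x_{n+\frac12}$ such that*

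$$v_n\in x_{n+\frac12}-x_n+\gamma_nA_{\mathrm i(n)}x_{n+\frac12} \tag{1.2}$$

*and set*

$$x_{n+1}=x_n+\lambda_n\big(x_{n+\frac12}+u_n-x_n\big). \tag{1.3}$$

Their main result [8, Theorem 3.1] is a local weak convergence theorem for this algorithm. Its proof first shows that the local solution set is closed and convex, so that $x_0$ can be projected onto it. A resolvent identity and an induction over two nested balls then turn the recursion into a proximal method for auxiliary monotone operators. Finally, the convergence of that method is imported from [7, Theorem 6.9].

More direct arguments have since appeared for a single operator. Some rely on the conical averagedness of the resolvent [2, 4, 14], some on projections onto half-spaces [10, 11], and some on estimates of the residual [1, 5, 12]. The closest to the present work are [10], which is local but finite-dimensional and exact, and [1], where the exact iteration is treated as a forward method in a Hilbert space. We know of no proof of the whole of [8, Theorem 3.1] other than the original one.

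Our purpose is to prove that theorem without any of the intermediate results just listed. We take the residual, rather than the proximal point, as the unknown in (1.2). Minty's theorem then defines an entire candidate orbit before any localization is considered, and one inequality gives both its confinement to a ball and its convergence. Section 2 contains this inequality, and section 3 contains the proof.

One point about the statement must be made at the outset. Among the hypotheses of [8, Theorem 3.1] is the condition that each $x_{n+\frac12}$ be selected in a certain ball. We prove the theorem under these hypotheses, with the same constants and for the whole range of parameters. The proof in [8] also asserts viability, that is, that such a selection can always be made. We establish this under an additional step size condition. Section 4 shows that the condition is sharp and that unconditional viability is false.

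We write $B(x;\eta)$ for the closed ball with center $x$ and radius $\eta\in\,]0,+\infty]$, $d_S$ for the distance to a set $S$, $\operatorname{gph}$ for the graph of an operator, and $\rightharpoonup$ for weak convergence.

## 2. Cohypomonotone operators and residuals

An operator $G\colon\mathcal H\rightrightarrows\mathcal H$ is monotone if $\langle p-q,a-b\rangle\ge0$ whenever $p\in Ga$ and $q\in Gb$. It is maximal monotone if, in addition, no pair can be added to its graph without destroying this property.

**Definition 2.1** ([8, Definition 2.2]). *Let $\rho\in[0,+\infty[$ and let $V,X\subset\mathcal H$. An operator $A$ is* maximal $\rho$-cohypomonotone *on $V\times X$ if its graph agrees on $X\times V$ with that of an operator $\bar A$ for which $G=\bar A^{-1}+\rho\,\mathrm{Id}$ is maximal monotone.*

In terms of $G$, the agreement of the two graphs reads

$$(\forall(y,a)\in X\times V)\quad a\in Ay\iff y+\rho a\in Ga. \tag{2.1}$$

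Besides the weak sequential compactness of bounded closed balls, we use only the following classical fact.

**Theorem 2.2** (Minty [16]; see also [3, Theorem 21.1]). *Let $G$ be maximal monotone, let $\tau>0$, and let $w\in\mathcal H$. Then exactly one $a\in\mathcal H$ satisfies $w-\tau a\in Ga$.*

All our estimates are instances of the next inequality.

**Lemma 2.3.** *Let $G$ be monotone, let $\tau>0$, and suppose that $w-\tau a\in Ga$ and $z\in G0$. Then*

$$(\forall\mu\ge0)\quad\|w-\mu\tau a-z\|^2\le\|w-z\|^2-\mu(2-\mu)\|\tau a\|^2. \tag{2.2}$$

*Proof.* Monotonicity gives $\langle w-\tau a-z,a\rangle\ge0$, that is, $\langle w-z,\tau a\rangle\ge\|\tau a\|^2$. Now expand the left-hand side of (2.2). ∎

## 3. Convergence of the proximal iterations

Conditions (i)–(vii) below are those of [8, Theorem 3.1], except that the sets $S_i$ are not assumed to be closed. Assertion (A) is the conclusion of that theorem, and assertion (B) concerns viability.

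**Theorem 3.1.** *Assume that the data of Algorithm 1.1 have the following properties.*

- (i) *There are $\delta\in\,]0,+\infty[$, numbers $(\rho_i)_{i\in I}$ in $[0,+\infty[$, and open subsets $V$ and $(X_i)_{i\in I}$ of $\mathcal H$ such that, with $S_i=X_i\cap A_i^{-1}(0)$,*
  - (a) $0\in V$;
  - (b) $S_i+B(0;\delta)\subset X_i$ *for all $i\in I$;*
  - (c) *$A_i$ is maximal $\rho_i$-cohypomonotone on $V\times X_i$ for all $i\in I$;*
  - (d) $S=\bigcap_{i\in I}S_i\ne\varnothing$.
- (ii) *For each $i\in I$ there is an integer $M_i\ge1$ such that $i\in\{\mathrm i(n),\dots,\mathrm i(n+M_i-1)\}$ for all $n\in\mathbb N$.*
- (iii) $\inf_n(\gamma_n-\rho_{\mathrm i(n)})>0$.
- (iv) *There is $\varepsilon\in\,]0,1[$ such that $\varepsilon\le\lambda_n/(1-\rho_{\mathrm i(n)}/\gamma_n)\le2-\varepsilon$ for all $n\in\mathbb N$.*

*Then there is $\eta\in\,]0,+\infty]$ such that, for every $c\in S$,*

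$$B(c;\eta)\subset\bigcap_{i\in I}X_i\quad\text{and}\quad B\big(0;2\eta/\inf\nolimits_n\gamma_n\big)\subset V. \tag{3.1}$$

*Fix any such $\eta$, set $\theta=(4-2\varepsilon)/(5-2\varepsilon)$ and $\nu=\theta\eta$, and assume further that*

- (v) $d_S(x_0)<\nu$;
- (vi) $\sum_n(\|u_n\|+2\|v_n\|)<(\nu-d_S(x_0))/(2-\varepsilon)$.

*Then there is $c\in S$ such that*

$$r:=\|x_0-c\|+(2-\varepsilon)\sum_{n\in\mathbb N}(\|u_n\|+2\|v_n\|)<\nu. \tag{3.2}$$

*Fix any such $c$, set $B=B(c;\eta)$, and consider the condition*

- (vii) *at every iteration $n$, the point $x_{n+\frac12}$ in (1.2) is selected in $B$.*

*The following assertions hold.*

- (A) *If (vii) holds, it determines exactly one orbit $(x_n)_{n\in\mathbb N}$. This orbit lies in $B$ and converges weakly to a point of $B\cap S$.*
- (B) *The selection in (vii) can be made if $r\rho_{\mathrm i(n)}\le\eta(\gamma_n-\rho_{\mathrm i(n)})$ for all $n$. This is the case if $\gamma_n\ge(1+\theta)\rho_{\mathrm i(n)}$ for all $n$, and in particular if $\gamma_n\ge2\rho_{\mathrm i(n)}$ for all $n$.*

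*Proof.* By (i)(a), (i)(b), and (iii), every sufficiently small $\eta\in\,]0,\delta]$ satisfies (3.1). Since the inequality in (vi) is strict, some $c\in S$ satisfies (3.2).

Let $G_i$ be a maximal monotone operator associated with $A_i$ by Definition 2.1. Taking $a=0$ in (2.1) gives

$$(\forall i\in I)\quad S_i=X_i\cap G_i0. \tag{3.3}$$

Set

$$\tau_n=\gamma_n-\rho_{\mathrm i(n)},\qquad\mu_n=\lambda_n\gamma_n/\tau_n,\qquad e_n=\lambda_nu_n+(\lambda_n-1)v_n.$$

By (iv), $\mu_n\in[\varepsilon,2-\varepsilon]$ and $0<\lambda_n\le\mu_n$. Hence $\beta_n:=\|e_n\|+\|v_n\|\le(2-\varepsilon)(\|u_n\|+2\|v_n\|)$.

*Step 1: A candidate orbit.* Leave Algorithm 1.1 aside for the moment. Starting from $x_0$, Theorem 2.2 defines unique sequences by

$$w_n=x_n+v_n,\qquad w_n-\tau_na_n\in G_{\mathrm i(n)}a_n,\qquad x_{n+1}=w_n-\mu_n\tau_na_n+e_n. \tag{3.4}$$

For every $z\in S$, (3.3) and Lemma 2.3 with $\mu=\mu_n$ yield

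$$\|x_{n+1}-e_n-z\|^2\le\|x_n+v_n-z\|^2-\varepsilon^2\|\tau_na_n\|^2, \tag{3.5}$$

and therefore

$$\|x_{n+1}-z\|\le\|x_n-z\|+\beta_n. \tag{3.6}$$

Thus $\|x_n-c\|$ and $\|w_n-c\|$ are both at most $\|x_0-c\|+\sum_{k\le n}\beta_k\le r$. In particular, $x_n$ and $w_n$ lie in $B$.

*Step 2: Identification.* Let $y\in B$ and $a=(w_n-y)/\gamma_n$. By (3.1), $(y,a)\in X_{\mathrm i(n)}\times V$. Hence (2.1) and the uniqueness in Theorem 2.2 give

$$v_n\in y-x_n+\gamma_nA_{\mathrm i(n)}y\iff a\in A_{\mathrm i(n)}y\iff w_n-\tau_na\in G_{\mathrm i(n)}a\iff a=a_n.$$

So $y_n:=w_n-\gamma_na_n$ is the only possible solution to (1.2) in $B$, and it is a solution whenever it lies in $B$. With $x_{n+\frac12}=y_n$, (1.3) is the last equation in (3.4). By induction, (vii) can be met if and only if $y_n\in B$ for all $n$, and the orbit is then the sequence $(x_n)_{n\in\mathbb N}$ of Step 1.

*Step 3: Convergence.* For $z\in S$, (3.6) shows that $\|x_n-z\|+\sum_{k\ge n}\beta_k$ is nonincreasing, so $\|x_n-z\|$ converges. Since $e_n\to0$ and $v_n\to0$, (3.5) forces $\tau_na_n\to0$. It follows from (iii) and (3.4) that $a_n\to0$ and $x_{n+1}-x_n\to0$.

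Suppose that a subsequence $(x_{k_n})_{n\in\mathbb N}$ converges weakly to $x$. Then $x\in B$. Fix $i\in I$ and use (ii) to choose $p_n$ with $k_n\le p_n<k_n+M_i$ and $\mathrm i(p_n)=i$. Then $x_{p_n}-x_{k_n}\to0$, whence $w_{p_n}-\tau_{p_n}a_{p_n}\rightharpoonup x$. For every $(b,q)\in\operatorname{gph}G_i$,

$$0\le\langle w_{p_n}-\tau_{p_n}a_{p_n}-q,\;a_{p_n}-b\rangle\to\langle x-q,\,0-b\rangle.$$

Maximality gives $x\in G_i0$. As $x\in B\subset X_i$, (3.3) gives $x\in S_i$. Thus every weak sequential cluster point lies in $B\cap S$.

If $x$ and $x'$ are two such points, then

$$2\langle x_n,x-x'\rangle=\|x_n-x'\|^2-\|x_n-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Hence $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, that is, $x=x'$. The bounded sequence $(x_n)_{n\in\mathbb N}$ therefore converges weakly to a point of $B\cap S$, which proves (A).

*Step 4: Viability.* Put $\kappa_n=\rho_{\mathrm i(n)}/\tau_n$, so that $y_n=w_n-(1+\kappa_n)\tau_na_n$. Lemma 2.3 with $z=c$ and $\mu=1$ gives $\|\tau_na_n\|\le r$. With $\mu=1+\kappa_n$, it then gives

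$$\|y_n-c\|^2\le r^2+(\kappa_n^2-1)\|\tau_na_n\|^2\le\max\{1,\kappa_n^2\}\,r^2.$$

Hence $y_n\in B$ if $\kappa_nr\le\eta$. Since $r<\theta\eta$, this holds when $\kappa_n\le1/\theta$, that is, when $\gamma_n\ge(1+\theta)\rho_{\mathrm i(n)}$. In view of Step 2, (B) follows. ∎

*Remark 3.2.* The argument compares with that of [8] as follows.

- The monotone case [8, Theorem 1.2], and the theorem of [7] on which it rests, are not used. The monotone case is recovered by taking $\rho_i\equiv0$, $V=\mathcal H\equiv X_i$, and $\eta=+\infty$.
- The resolvent identity [8, Lemma 2.4], the localized resolvents, and the appeals to nonexpansiveness are not needed. The errors enter through the explicit vector $e_n$.
- The convexity and closedness of $S$, the connectedness argument, and the projection onto $S$ play no role.
- Since (3.4) is defined globally, the bound on the iterates is a summation of (3.6). It replaces the joint induction on existence and on membership in two balls.
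- Steps 1–3 use (3.1) only at the chosen center $c$, and they use (3.2) only through the facts that $r$ is finite and $r\le\eta$. Hence (A) remains true with $\nu$ replaced by $\eta$. It also applies to the particular ball of [8, (3.5)–(3.6)], which is centered at the projection of $x_0$ onto $S$.

*Remark 3.3.* The simplification lies in the arrangement of the proof, whose individual devices are known.

- The use of $\bar A^{-1}+\rho\,\mathrm{Id}$ comes from [18, 13, 8].
- Lemma 2.3 is the classical estimate for a relaxed proximal step, written in terms of the residual. Close versions are [10, Lemma 3.7] and [1, Proposition 3.1]. The comparison of $x_n+v_n$ directly with a zero is also made in [5].
- Inequality (3.6) is quasi-Fejér monotonicity [7]. The use of (ii) in Step 3 is standard [6, 7], and the argument for the uniqueness of the cluster point is Opial's [17].
- The factor $\max\{1,\kappa_n\}$ in Step 4 agrees with the Lipschitz bound for resolvents that follows from [4]. For a single operator, local existence of the steps is secured by a similar reduction of the radius in [10, Proposition 3.6], which follows [13].

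## 4. Viability of the local selection

We now show that (vii) is a true hypothesis: conditions (i)–(vi) do not imply that it can be met.

In both examples, $\mathcal H=V=\mathbb R$, $X_i=\,]-1,1[$, $\delta=1/2$, $u_n\equiv0\equiv v_n$, and, for certain numbers $\rho_i>0$,

$$A_ix=\begin{cases}\{-x/\rho_i\}&\text{if }|x|<1,\\ \varnothing&\text{otherwise.}\end{cases} \tag{4.1}$$

Condition (i) holds with $\bar A_i=-\mathrm{Id}/\rho_i$, $G_i=0$, and the closed sets $S_i=S=\{0\}$. When $\gamma_n>\rho_{\mathrm i(n)}$, inclusion (1.2) is equivalent to

$$x_{n+\frac12}=-\frac{\rho_{\mathrm i(n)}}{\gamma_n-\rho_{\mathrm i(n)}}\,x_n\quad\text{and}\quad|x_{n+\frac12}|<1. \tag{4.2}$$

The first example shows that the constant $1+\theta$ in (B) cannot be lowered, whatever the radius $\eta$.

*Example 4.1.* Fix $\varepsilon\in\,]0,1[$ and $t\in\,]0,\theta[$. Take $I=\{1\}$, $\rho_1=1$, $\gamma_n\equiv1+t$, and $\lambda_n\equiv t/(1+t)$. Then (ii)–(iv) hold, the quotient in (iv) being $1$. Given $\eta\in\,]0,+\infty]$, set $m=\min\{\eta,1\}$ and choose $x_0\in\,]tm,\theta m[$. Then (v) and (vi) hold. However, (4.2) requires $|x_{\frac12}|=x_0/t>m$, so (1.2) has no solution in $B(0;\eta)$ at $n=0$.

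The second example shows that, with infinitely many operators, moving $x_0$ closer to $S$ need not help.

*Example 4.2.* Take $I=\mathbb N$, and let $\mathrm i(n)$ be the largest $i$ such that $2^i$ divides $n+1$. Then (ii) holds with $M_i=2^{i+1}$. Set

$$\rho_i=4^{2^i},\qquad\gamma_n=\rho_{\mathrm i(n)}+1,\qquad\lambda_n=\frac1{2\gamma_n}.$$

Then (iii) holds, and so does (iv) with $\varepsilon=1/2$. For as long as the algorithm runs, (4.2) and (1.3) give $x_{n+\frac12}=-\rho_{\mathrm i(n)}x_n$ and $x_{n+1}=x_n/2$. At $n=2^i-1$, we would therefore need

$$1>|x_{n+\frac12}|=4^{n+1}2^{-n}|x_0|=2^{n+2}|x_0|.$$

If $x_0\ne0$, this fails for large $i$. Thus no starting point outside $S$ has an infinite orbit.

*Remark 4.3.*

(i) The viability argument of [8] breaks down in the passage from (3.20) to (3.21) there. It is shown that a relaxation $T_n$ of the resolvent maps $B$ into $B$, whereas (vii) concerns the value of the resolvent itself. Uniqueness and convergence under (vii) are not affected.

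(ii) Assertion (B) supplies viability in every case to which the theorem is applied in [8]. The special cases in [8, Remark 3.2] have $\rho_i\equiv0$ or $\lambda_n\equiv1$, and (iv) forces $\gamma_n>2\rho_{\mathrm i(n)}$ whenever $\lambda_n\ge1$. In the nonlinear programming application [8, Theorem 4.3], the step sizes are chosen so that $\inf_n\gamma_n>2\rho/\varepsilon\ge2\rho$.
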